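\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Small-Noise Order of Fourier--Hermite Dynamic Programming for Smooth Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much accuracy dynamic programming gains when Taylor series are replaced by Fourier--Hermite series. We consider smooth fixed-horizon problems with Gaussian noise of size $\sigma\to0$ and a unique, interior, nondegenerate noise-free solution. When the series have degree $r\ge2$ and use the linearized closed-loop covariances, the computed first control is within $O(\sigma^{2\lceil 2r/3\rceil})$ of the optimal stochastic control. Taylor series of the same degree give in general only $O(\sigma^{2\lceil r/2\rceil})$, so the order improves by a factor that tends to $4/3$. We also prove that no Gaussian weights chosen without knowing the cost derivatives of order above $r$ give a better worst-case order. For additive noise, we obtain a locally initialized, derivative-free method with quadratic value functions. With replanning, its excess cost is $O(\sigma^8)$, compared with $O(\sigma^4)$ for nominal model predictive control.
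\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ocal} methods for nonlinear optimal control replace the value function by a polynomial near a nominal trajectory. Differential dynamic programming (DDP) \cite{jacobson} uses a Taylor polynomial. Fourier--Hermite dynamic programming (FHDP), introduced by Hassan and S\"arkk\"a \cite{hassan}, uses the orthogonal projection onto quadratics under a Gaussian weight. They treat deterministic problems, where the covariance of the weight is a tuning parameter and DDP is recovered as it vanishes. They leave its schedule for future work.

For a system with noise, a positive covariance could make the answer better. This leads to our question: can Fourier--Hermite truncation be more accurate \emph{in order} than Taylor truncation of the same degree, and if so, by how much and with which covariances?

The benchmark is certainty-equivalent control, that is, nominal model predictive control. For smooth problems with noise of size $\sigma$, its control error is $O(\sigma^2)$ and its excess cost is $O(\sigma^4)$ \cite{fleming,mohamed,messerer}. Higher orders are available from perturbation expansions \cite{fleming,kitanidis,jin}, but already the first correction to the control involves third derivatives of the value function.

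Covariances have also been used in other ways. Wide-sense dual control adds a covariance-dependent term to the nominal cost \cite{tse}, and the methods of \cite{ozaki,howell} optimize over propagated sigma points. Gaussian averages appear in the recursions of entropy-regularized control \cite{lambert} and randomized smoothing \cite{lelidec}. Weighting a projection by the closed-loop distribution is a standard idea in temporal-difference learning \cite{tsitsiklis}. We are not aware of a result that gives the small-noise order of such a projected Bellman recursion.

The contribution of this paper is to find that order for every degree $r\ge2$, under the smoothness and nondegeneracy conditions of Assumption~\ref{as:main}. With closed-loop covariances, the control error is $O(\sigma^{2\lceil2r/3\rceil})$ (Theorem~\ref{th:upper}). This is the best worst-case order for Gaussian weights that are not tuned to the higher derivatives of the cost (Theorem~\ref{th:lower}). Changing the leading covariance at one step that the first control influences gives, in general, only the Taylor order $\sigma^{2\lceil r/2\rceil}$ (Theorem~\ref{th:other}). Table~\ref{tab:orders} compares the two orders, which differ for every $r\ne3$. For $r=2$ and additive noise, a sigma-point method attains the higher order without derivatives or third-order tensors (Theorem~\ref{th:sigma}).

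Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:fh} defines the recursion and its sigma-point form. Sec.~\ref{sec:theory} contains the theorems and proofs. We work out an example in Sec.~\ref{sec:example} and conclude in Sec.~\ref{sec:conclusion}.

\begin{table}[t]
\caption{Exponent of $\sigma$ in the control error. The exponent of the excess cost is twice as large.}
\label{tab:orders}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Degree $r$ & 2&3&4&5&6&7&8\\
\hline
Taylor & 2&4&4&6&6&8&8\\
Matched Fourier--Hermite & 4&4&6&8&8&10&12\\
\hline
\end{tabular}
\end{table}

\section{Dynamic Programming with Small Noise}
\label{sec:problem}
In this section, we define the stochastic problem and the covariances that it induces.

\subsection{Problem formulation}
Consider the system
\begin{equation}
x_{k+1}=f_k(z_k,\sigma w_k),\qquad k=1,\dots,T-1,
\end{equation}
where $z_k=(x_k,u_k)\in\R^n\times\R^s$, the state $x_1$ is given, and the $w_k$ are independent standard Gaussian vectors. The controls lie in a compact set $U$. We minimize the expectation of $\ell_T(x_T)+\sum_{k<T}\ell_k(z_k)$ over feedback policies. The Bellman recursion is $V_T=\ell_T$ and
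\begin{equation}
\begin{split}
Q_k(z)&=\ell_k(z)+\E\,V_{k+1}(f_k(z,\sigma w)),\\
V_k(x)&=\min_{u\in U}Q_k(x,u).
\end{split}
\end{equation}
We denote by $u^\sigma$ any minimizer of $Q_1(x_1,\cdot)$ on $U$.

\begin{assumption}
\label{as:main}
The functions $f_k$ and $\ell_k$ are $C^\infty$ on the whole space, and they and all their derivatives grow at most polynomially. For $\sigma=0$, the total cost $J(u_{1:T-1})$ has a unique minimizer in $U^{T-1}$. It is an interior point, and $\nabla^2J$ is positive definite there.
\end{assumption}

We translate the coordinates at each step so that this noise-free solution is $z_k=0$. In particular, $f_k(0,0)=0$. We write $\eps=\sigma^2$, and $O(\eps^\infty)$ means $O(\eps^j)$ for every $j$. Constants may depend on the problem, including $T$, and on $r$.

\subsection{Closed-loop covariances}
Let $F_k$ and $G_k$ be the Jacobians of $f_k$ at the origin with respect to its two arguments. Let $K_k=Q_{uu}^{-1}Q_{ux}$ be the DDP gain, formed from the second derivatives of the noise-free $Q_k$ at the origin. The proof of Lemma~\ref{lem:local} shows that $Q_{uu}\succ0$. Put $C_k=[I,\,-K_k^\top]^\top$ for $k<T$ and $C_T=I$, and define
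\begin{equation}
\begin{split}
P_1&=0,\qquad \Gamma_k=C_kP_kC_k^\top,\\
P_{k+1}&=F_k\Gamma_kF_k^\top+G_kG_k^\top .
\end{split}
\label{eq:lyap}
\end{equation}
In the linearized closed loop, $z_k$ has covariance $\eps\Gamma_k$, where $z_T=x_T$. Its sensitivity to $u_1$ is the matrix $D_k$ given by $D_1=[0,\,I]^\top$ and $D_{k+1}=C_{k+1}F_kD_k$.

\section{Fourier--Hermite Dynamic Programming of Degree $r$}
\label{sec:fh}
In this section, we extend the backward pass of \cite{hassan} to noise and to arbitrary degree, and we specify the weights.

\subsection{Fourier--Hermite series}
For $\gamma=\cN(\mu,\Sigma)$, define the polynomials $H^\gamma_\alpha$ by
\[
\exp\big(t^\top(z-\mu)-\tfrac12t^\top\Sigma t\big)=\sum_\alpha H_\alpha^\gamma(z)\,t^\alpha/\alpha!.
\]
The series of $g$ truncated at degree $r$ is (cf.\ \cite{sarmavuori})
\begin{equation}
\Pi_\gamma g=\sum_{|\alpha|\le r}\E_\gamma[\partial^\alpha g]\,H^\gamma_\alpha/\alpha!.
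\label{eq:proj}
\end{equation}
It is the unique polynomial of degree at most $r$ such that
\begin{equation}
\E_\gamma\,\partial^\alpha(g-\Pi_\gamma g)=0,\qquad|\alpha|\le r.
\label{eq:orth}
\end{equation}
We allow singular $\Sigma$. For $\Sigma\succ0$, \eqref{eq:proj} is the orthogonal projection in $L^2(\gamma)$, and for $\Sigma=0$ it is the Taylor polynomial at $\mu$.

Let $e^{ty-t^2v/2}=\sum_iH_i(y;v)t^i/i!$. For a real or complex vector $a$, the generating function gives
\begin{equation}
\begin{split}
(a^\top z)^N=\sum_{i=0}^N&\binom Ni\E_\gamma[(a^\top z)^{N-i}]\\
&\times H_i\big(a^\top(z-\mu);\,a^\top\Sigma a\big),
\end{split}
\label{eq:ridge}
\end{equation}
and $\Pi_\gamma$ retains the terms with $i\le r$.

\subsection{The backward pass}
Fix $r\ge2$ and weights $\gamma_k=\cN(\mu_k,\Sigma_k)$ for $z_k$, with state marginals $\gamma_k^x$. Starting from $\hat V_T=\Pi_{\gamma_T}\ell_T$, set
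\begin{equation}
\begin{split}
\hat Q_k&=\Pi_{\gamma_k}\big[\ell_k+\E\,\hat V_{k+1}(f_k(\cdot,\sigma w))\big],\\
\hat V_k&=\Pi_{\gamma^x_k}\big[\cM\hat Q_k\big].
\end{split}
\label{eq:fhdp}
\end{equation}
Here $\cM Q(x)$ is the minimum of $Q(x,\cdot)$ over a fixed small ball about the origin. It is defined for $x$ near the origin, and we extend it with a fixed smooth cutoff equal to one near the origin. For $r=2$ we use the global minimum instead, which is already quadratic in $x$. The output $\hat u$ is the minimizing control at step $1$ and state $x_1$. The proofs show that these operations are well defined for small $\sigma$.

For $r=2$ and additive noise, the expectation over $w$ only adds a constant. Then \eqref{eq:fhdp} is the deterministic backward pass of \cite{hassan}, and the noise enters through the weights alone.

\begin{definition}
The weights are \emph{matched} if, for all $k$,
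\begin{equation}
\mu_k=O(\eps),\qquad\Sigma_k=\eps\Gamma_k+O(\eps^2).
\label{eq:matched}
\end{equation}
\end{definition}

\subsection{Coefficient computation via sigma points}
Let $r=2$ and $x_{k+1}=f_k(z_k)+\sigma G_kw_k$. To project a function $g$ of $m$ variables, write $\Sigma=\sum_i\lambda_i^2\rho_i\rho_i^\top$ with orthonormal $\rho_i$ and $\lambda_i>0$, and put $q(y)=g(\mu+\sum_iy_i\rho_i)$. Let $\Delta_i$ and $\Delta_{ii}$ be the first and second central difference quotients in $y_i$ with step $\sqrt3\lambda_i$. We use the following values at $y=0$:
\begin{equation}
\begin{split}
\E\,\partial_iq&\approx\Delta_iq+\tfrac12\sum_{j\ne i}\lambda_j^2\Delta_i\Delta_{jj}q,\\
\E\,\partial_i\partial_jq&\approx\Delta_i\Delta_jq\quad(i\ne j),\qquad
\E\,\partial_i^2q\approx\Delta_{ii}q .
\end{split}
\label{eq:stencil}
\end{equation}
The $2m^2+1$ nodes are those of the fifth-order rule \cite{mcnamee} used in \cite{hassan}. We use plain second differences on the diagonal because they stay accurate when the $\lambda_i$ have very different sizes, as they do here. Algorithm~\ref{alg:main} gives the resulting method.

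\begin{algorithm}[t]
\caption{Sigma-point FHDP with closed-loop covariances}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_1$, $\sigma$, $G_k$, initial controls, and zero initial gains
\STATE Simulate without noise to obtain the trajectory $\mu_{1:T}$.
\STATE Estimate $F_k$ at $\mu_k$ by central differences with step $\sigma$.
\STATE Run \eqref{eq:lyap} with these estimates and the current gains, and set $\Sigma_k=\sigma^2\Gamma_k+\sigma^4I$.
\STATE \textbf{Backward pass:} run \eqref{eq:fhdp} with $r=2$ using \eqref{eq:stencil}, dropping constants. Store the affine minimizers and their gains.
\STATE \textbf{Forward pass:} simulate these affine laws without noise to obtain new controls.
\STATE Repeat from Step 1.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\label{sec:theory}
In this section, we set up two ways of measuring errors, prove the upper and lower bounds, and analyze Algorithm~\ref{alg:main}. Throughout,
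\[
p=\lceil2r/3\rceil,\qquad h=\lceil r/2\rceil .
\]

\subsection{Two scales of errors}
A \emph{family} is a smooth function $g$, depending on small $\eps>0$, such that $g$ and each of its derivatives are bounded by polynomials independent of $\eps$.

\begin{definition}
Let $\nu$ be an integer, $\Gamma\succeq0$, and $Z\sim\cN(0,\eps\Gamma)$. A family $g$ belongs to $\cT_\nu$ if
\[
\partial^\alpha g(0)=O(\eps^{\lceil(\nu-|\alpha|)/2\rceil})\quad\text{for all }\alpha,
\]
and it belongs to $\cH_\nu(\Gamma)$ if
\[
c_\alpha(g):=\E\,\partial^\alpha g(Z)=O(\eps^{\lceil(\nu-2|\alpha|)/3\rceil})\quad\text{for all }\alpha .
\]
\end{definition}

The classes decrease with $\nu$ and contain every family when $\nu\le0$. We apply them componentwise to maps. Changing a family outside a fixed neighborhood of the origin changes $c_\alpha$ by $O(\eps^\infty)$. Hence cutoffs do not affect membership, and the classes make sense for locally defined families. All estimates below are uniform in any further parameter in which their hypotheses are uniform.

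\begin{lemma}[Taylor scale]
\label{lem:T}
We have $\cT_\nu\cT_{\nu'}\subset\cT_{\nu+\nu'}$ and $\partial_i\cT_\nu\subset\cT_{\nu-1}$. Let $g\in\cT_\nu$.
\begin{enumerate}
\item[(a)] If $\phi\in\cT_1$, then $g\circ\phi\in\cT_\nu$.
\item[(b)] If $A$ is a fixed linear map and $\phi-A\in\cT_2$, then $g\circ\phi-g\circ A\in\cT_{\nu+1}$.
\item[(c)] If $g=g(z,\omega)$, then $\E\,g(\cdot,\sigma w)\in\cT_\nu$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The two inclusions follow from the Leibniz rule and the definition. The constant $\partial^\alpha g(0)$ lies in $\cT_{\nu-|\alpha|}$, so Taylor's formula for $g$ gives (a). With $q=\phi-A$, the difference in (b) is $\int_0^1q^\top(\nabla g)\circ(A+tq)\,dt$, which lies in $\cT_{2+\nu-1}$. For (c), expand in $\omega$ and use $\E(\sigma w)^\beta=O(\eps^{\lceil|\beta|/2\rceil})$.
\end{IEEEproof}

The next lemma is the main step. It shows that the Hermite scale survives nonlinear maps, provided that the covariance is transported by their linear parts.

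\begin{lemma}[Hermite scale]
\label{lem:H}
The following hold.
\begin{enumerate}
\item[(a)] $\partial_i\cH_\nu(\Gamma)\subset\cH_{\nu-2}(\Gamma)$, and $\cT_j\cH_\nu(\Gamma)\subset\cH_{\nu+j}(\Gamma)$ for $j\ge0$.
\item[(b)] If $A$ is a fixed linear map, $\phi-A\in\cT_2$, and $g\in\cH_\nu(A\Gamma A^\top)$, then $g\circ\phi\in\cH_\nu(\Gamma)$.
\item[(c)] If $g(z,\omega)$ lies in $\cH_\nu(\operatorname{diag}(\Gamma,I))$, then $\E\,g(\cdot,\sigma w)\in\cH_\nu(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By definition, differentiation lowers the index by two and multiplication by $O(\eps)$ raises it by three. Gaussian integration by parts gives
\[
c_\alpha(z_ig)=\alpha_i\,c_{\alpha-e_i}(g)+\eps\sum_l\Gamma_{il}\,c_{\alpha+e_l}(g),
\]
where $e_i$ are the unit multi-indices. For $g\in\cH_\nu$, the two terms have exponents at least $\lceil(\nu+2-2|\alpha|)/3\rceil$ and $\lceil(\nu+1-2|\alpha|)/3\rceil$. Thus multiplication by a coordinate raises the index by one.

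Take $b\in\cT_j$ and $M\ge\max(1,\nu+j)$, and write
\[
b=\sum_{|\beta|<M}b_\beta z^\beta+\sum_{|\beta|=M}z^\beta R_\beta
\]
with constants $b_\beta$ and families $R_\beta$. Multiplication by $b_\beta z^\beta$ raises the index by at least $|\beta|+3\max(0,\lceil(j-|\beta|)/2\rceil)\ge j$. Also $z^\beta R_\beta g\in\cH_M$, because $R_\beta g\in\cH_0$. Hence $bg\in\cH_{\nu+j}$.

(b) For $\phi=A$, the claim follows from the chain rule and $AZ\sim\cN(0,\eps A\Gamma A^\top)$. In general, put $q=\phi-A$ and take $M\ge\max(1,\nu/2)$. Taylor's formula gives
\[
g\circ\phi=\sum_{|\beta|<M}\frac{q^\beta}{\beta!}\,(\partial^\beta g)\circ A+\sum_{|\beta|=M}q^\beta R_\beta
\]
with families $R_\beta$. Here $(\partial^\beta g)\circ A\in\cH_{\nu-2|\beta|}(\Gamma)$ and $q^\beta\in\cT_{2|\beta|}$. By (a), every term lies in $\cH_\nu(\Gamma)$.

(c) This is Fubini's theorem.
\end{IEEEproof}

\begin{lemma}[Truncation error]
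\label{lem:trunc}
Let $g$ be a family and $\gamma=\cN(\mu,\Sigma)$, with $\mu=O(\eps)$ and $\Sigma=O(\eps)$.
\begin{enumerate}
\item[(a)] $\Pi_\gamma$ preserves every $\cT_\nu$, and $g-\Pi_\gamma g\in\cT_{r+1}$.
\item[(b)] If $\Sigma=\eps\Gamma+O(\eps^2)$, then $g-\Pi_\gamma g\in\cH_{2r+2}(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The moments of $\gamma$ of order $j$ are $O(\eps^{\lceil j/2\rceil})$. So for $g\in\cT_\nu$, the constant $\E_\gamma\partial^\alpha g$ lies in $\cT_{\nu-|\alpha|}$. The generating function shows that $H_\alpha^\gamma\in\cT_{|\alpha|}$, and hence $\Pi_\gamma g\in\cT_\nu$. For any $g$, we have $g-\Pi_\gamma g=R-\Pi_\gamma R$, where $R\in\cT_{r+1}$ is the Taylor remainder of $g$ at the origin.

(b) Put $e=g-\Pi_\gamma g$, $B=\Sigma-\eps\Gamma$, and $\gamma(t)=\cN(t\mu,\eps\Gamma+tB)$ for $0\le t\le1$. For any family $b$,
\[
\frac{d}{dt}\E_{\gamma(t)}b=\E_{\gamma(t)}Lb,\qquad
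L=\mu^\top\nabla+\tfrac12\sum_{i,l}B_{il}\partial_i\partial_l .
\]
Expanding about $t=1$ gives
\[
c_\alpha(e)=\sum_{j=0}^{r}\frac{(-1)^j}{j!}\E_\gamma L^j\partial^\alpha e+O(\eps^{r+1}).
\]
Each $L^j$ is a sum of terms $O(\eps^{|\beta|})\partial^\beta$. By \eqref{eq:orth}, only those with $|\alpha|+|\beta|>r$ contribute. Thus $c_\alpha(e)=O(\eps^{r+1-|\alpha|})$ for $|\alpha|\le r$, which implies the claim.
\end{IEEEproof}

\subsection{Order of accuracy}
Call a family $Q$ \emph{regular} at step $k$ if its first and second derivatives at the origin are within $O(\eps)$ of those of the noise-free $Q_k$. We first replace the exact recursion by a smooth one.

\begin{lemma}[Localization]
\label{lem:local}
Under Assumption~\ref{as:main}, the recursion $\bar V_T=\ell_T$,
\[
\bar Q_k=\ell_k+\E\,\bar V_{k+1}(f_k(\cdot,\sigma w)),\qquad\bar V_k=\cM\bar Q_k
\]
defines families, and $\bar Q_k$ is regular. Uniformly near the origin, $\bar Q_k$, $\bar V_k$, and the minimizing controls differ from their exact counterparts by $O(\eps^\infty)$.
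\end{lemma}
\begin{IEEEproof}
Since $U$ is compact, induction shows that $V_k$ and $Q_k$ are jointly continuous in their arguments and $\sigma$, with polynomial growth uniformly in $|\sigma|\le1$.

Let $\sigma=0$. The remaining problem from $x_k=0$ has zero as its only minimizer, since another one would give a second minimizer of $J$. Its Hessian is a principal submatrix of $\nabla^2J$. By compactness and the implicit function theorem, the remaining problem satisfies Assumption~\ref{as:main} for all $x_k$ near zero, with a solution that is smooth in $x_k$. Hence the noise-free $Q_k$ is smooth near the origin, and zero is the only minimizer of $Q_k(0,\cdot)$ on $U$. Moreover, $Q_{uu}$ is a Schur complement in that submatrix, so $Q_{uu}\succ0$.

Now argue backwards, including in the induction hypothesis that $\bar V_{k+1}$ is smooth in $(x,\sigma)$ and even in $\sigma$. Then so is $\bar Q_k$. For $z$ near zero, $f_k(z,\sigma w)$ lies in the neighborhood where $V_{k+1}-\bar V_{k+1}=O(\eps^\infty)$, except with probability $O(\eps^\infty)$. Polynomial growth and the Cauchy--Schwarz inequality give $Q_k-\bar Q_k=O(\eps^\infty)$. Evenness then shows that $\bar Q_k$ is regular.

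By continuity, for small $x$ and $\sigma$, all minimizers of $Q_k(x,\cdot)$ on $U$ lie in a small ball on which $\bar Q_k(x,\cdot)$ is uniformly strongly convex. The minima and minimizers therefore agree to $O(\eps^\infty)$. The implicit function theorem makes $\bar V_k$ smooth and even in $\sigma$.
\end{IEEEproof}

\begin{lemma}[Minimization]
\label{lem:min}
Let $Q$ and $Q+e$ be regular at step $k$. For small $\eps$, for $x$ in a fixed neighborhood of zero, and for $t\in[0,1]$, the function $(Q+te)(x,\cdot)$ has a unique minimizer $\pi^t(x)$ in a fixed small ball. The map $\phi^t(x)=(x,\pi^t(x))$ satisfies $\phi^t-C_k\in\cT_2$ uniformly in $t$, and
\begin{align}
\cM(Q+e)-\cM Q&=\int_0^1e\circ\phi^t\,dt,\label{eq:env}\\
\pi^1(0)-\pi^0(0)&=-\big(Q_{uu}^{-1}+O(\eps)\big)\nabla_ue(\phi^0(0)).\label{eq:arg}
\end{align}
\end{lemma}
\begin{IEEEproof}
Each $Q+te$ is regular and has uniformly bounded derivatives near the origin. It is therefore uniformly strongly convex in $u$ on a fixed neighborhood, and its $u$-gradient at the origin is $O(\eps)$. The implicit function theorem gives a local family $\pi^t$ with $\pi^t(0)=O(\eps)$ and Jacobian $-K_k+O(\eps)$ at zero. Stationarity gives $\partial_t\cM(Q+te)=e\circ\phi^t$, which proves \eqref{eq:env}. Integrating the $u$-Hessian of $Q+e$ from $\pi^0(0)$ to $\pi^1(0)$ proves \eqref{eq:arg}.
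\end{IEEEproof}

A \emph{replanning policy} is a measurable $U$-valued policy that acts as follows when $x_k$ lies in a fixed small neighborhood of zero. It runs \eqref{eq:fhdp} on the remaining problem from $x_k$ and applies the first control. Its weights are matched to that problem, with uniform constants in \eqref{eq:matched}. Elsewhere the policy is arbitrary.

\begin{theorem}[Order with matched weights]
\label{th:upper}
Let Assumption~\ref{as:main} hold and $r\ge2$. With matched weights,
\[
\|\hat u-u^\sigma\|=O(\sigma^{2\lceil2r/3\rceil}).
\]
The expected cost of a replanning policy exceeds $V_1(x_1)$ by $O(\sigma^{4\lceil2r/3\rceil})$.
\end{theorem}
\begin{IEEEproof}
Put $\nu=2r+2$. We prove backwards in $k$ that
\begin{equation}
\hat V_k-\bar V_k\in\cH_\nu(P_k).
\label{eq:ind}
\end{equation}
For $k=T$, this is Lemma~\ref{lem:trunc}(b). Suppose that it holds at $k+1$. The map $f_k$ differs from $A=[F_k,\,G_k]$ by an element of $\cT_2$, and $A\operatorname{diag}(\Gamma_k,I)A^\top=P_{k+1}$. Lemma~\ref{lem:H}(b) and (c) give
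\[
\E\,(\hat V_{k+1}-\bar V_{k+1})(f_k(\cdot,\sigma w))\in\cH_\nu(\Gamma_k).
\]
Adding the truncation error of Lemma~\ref{lem:trunc}(b), we get
\[
e:=\hat Q_k-\bar Q_k\in\cH_\nu(\Gamma_k).
\]
Since $\nu\ge6$, we have $\partial^\alpha e(0)=c_\alpha(e)+O(\eps)=O(\eps)$ for $|\alpha|\le2$. So $\hat Q_k$ is regular. As $\Gamma_k=C_kP_kC_k^\top$, equation \eqref{eq:env} and Lemma~\ref{lem:H}(b) give $\cM\hat Q_k-\bar V_k\in\cH_\nu(P_k)$. The marginal $\gamma_k^x$ has covariance $\eps P_k+O(\eps^2)$, so Lemma~\ref{lem:trunc}(b) yields \eqref{eq:ind}.

At $k=1$ we have $P_1=0$ and $\Gamma_1=0$. Lemma~\ref{lem:H} gives $(\nabla_ue)\circ\phi^0\in\cH_{2r}(0)$, so its value at zero is $O(\eps^p)$. Now \eqref{eq:arg} and Lemma~\ref{lem:local} prove the first claim.

After translation to the noise-free solution from $x_k$, the data of the remaining problem depend smoothly on $x_k$. The first claim is therefore uniform for $x_k$ in a small closed ball $X_k$. By stationarity and Lemma~\ref{lem:local}, the applied control satisfies $Q_k(x_k,u_k)-V_k(x_k)=O(\eps^{2p})$ on $X_k$. Shrink the balls backwards so that the optimal noise-free step maps $X_k$ into the interior of $X_{k+1}$. The trajectory then leaves these balls with probability $O(\eps^\infty)$, and all its moments are bounded. The excess cost telescopes to
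\[
\sum_{k<T}\E\,[Q_k(x_k,u_k)-V_k(x_k)]=O(\eps^{2p}),
\]
which proves the second claim.
\end{IEEEproof}

\begin{remark}
The scale $\cH_\nu$ is suggested by the ordering of cumulants in Edgeworth expansions \cite{bhattacharya}. For $j\ge3$, the $j$th cumulant of a smooth function of $\sigma w$ is $O(\sigma^{2j-2})$. Once the first two cumulants are matched, the lowest order per degree is $4/3$, at $j=3$.
\end{remark}

\subsection{Optimality among Gaussian weights}
One might hope to cancel the leading error by tuning the means and covariances more finely. We show that in five dimensions every Gaussian weight leaves a direction in which no such cancellation occurs. For $a\in\mathbb C^5$, put $\kappa(a)=\sum_ia_i^3$. The transpose $\top$ involves no conjugation.

\begin{lemma}[A direction with nonzero skewness]
\label{lem:cubic}
There is $c_0>0$ such that, for every $\mu\in\R^5$ and symmetric $B\in\R^{5\times5}$, some unit vector $a\in\mathbb C^5$ satisfies
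\[
a^\top\mu=0,\qquad a^\top Ba=0,\qquad|\kappa(a)|\ge c_0 .
\]
\end{lemma}
\begin{IEEEproof}
Otherwise there are pairs $(\mu_j,B_j)$ for which the maximum of $|\kappa|$ over unit solutions of the two equations tends to zero. Choose linear isometries $R_j:\mathbb C^4\to\{a:a^\top\mu_j=0\}$. Let $b_j$ be the quadratic form $y^\top R_j^\top B_jR_jy$ scaled to norm one. If that form is zero, let $b_j$ be any quadratic form of norm one. Along a subsequence, $R_j\to R$ and $b_j\to b\ne0$.

Let $b(y)=0$ and choose $v$ with $b(v)\ne0$. The roots of $t\mapsto b_j(y+tv)$ have product $b_j(y)/b_j(v)\to0$. So $y$ is a limit of zeros of $b_j$, and therefore $\kappa(Ry)=0$.

By the Nullstellensatz, an irreducible factor of $b$ divides $\kappa\circ R$. Thus $\kappa\circ R$ is the product of a linear and a quadratic form, possibly zero. The range of $R$ is a hyperplane, so $\kappa=l_1q_1+l_2q_2$ with linear forms $l_i$ and quadratic forms $q_i$. These four forms in five variables have a common nonzero root, and $\nabla\kappa$ vanishes there. But $\nabla\kappa=3(a_1^2,\dots,a_5^2)$ vanishes only at zero.
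\end{IEEEproof}

Let $j=\lfloor(r+1)/3\rfloor$. If $r\in\{3j-1,3j\}$, put $N=3j+1$; then $p=2j$. If $r=3j+1$, put $N=3j+2$; then $p=2j+1$. In both cases $N\ge4$ and $r<N\le r+2$. Take $T=2$, $u=(u',u'')\in\R^5\times\R^5$, $U=\{\|u\|\le1/2\}$, and
\begin{equation}
\begin{split}
(x_2)_i&=u_i'+(1+u_i'')\sigma w_i+(\sigma w_i)^2,\\
\ell_1&=\tfrac12\|u\|^2,\qquad\ell_2(x)=\operatorname{Re}(a^\top x)^N/N!,
\end{split}
\label{eq:hard}
\end{equation}
where $w_i$ are the five components of the noise and $a\in\mathbb C^5$ is a unit vector. The Hessian of $\ell_2(u')$ has norm at most $1/8$ on $U$, so Assumption~\ref{as:main} holds. These problems share their dynamics, their noise-free solution, and all cost derivatives there up to order $r$.

\begin{theorem}[Lower bound for all Gaussian weights]
\label{th:lower}
For every $r\ge2$ there are $c,\sigma_0>0$ with the following property. For each $0<\sigma<\sigma_0$ and any Gaussian weights $\gamma_1,\gamma_2$, one of the problems \eqref{eq:hard} has
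\[
\|\hat u-u^\sigma\|\ge c\,\sigma^{2\lceil2r/3\rceil}
\]
for every stationary point $\hat u\in U$ of $\hat Q_1$. The excess cost of such a point is at least $c\,\sigma^{4\lceil2r/3\rceil}$.
\end{theorem}
\begin{IEEEproof}
Uniformly in $a$, $Q_1$ is within $O(\eps)$ of its noise-free version in $C^2(U)$. So it is uniformly strongly convex on $U$, and $u^\sigma=O(\eps)$ is an interior point.

Let $\gamma_2=\cN(\mu,\Sigma)$, and take $a$ from Lemma~\ref{lem:cubic} with $B=\Sigma-\eps I$. We remain free to multiply $a$ by a complex number of modulus one. By \eqref{eq:ridge},
\begin{equation}
\ell_2-\hat V_2=\operatorname{Re}H_N(a^\top x;\,\eps a^\top a)/N!.
\label{eq:resid}
\end{equation}
The dynamics are affine in $u$, so $\ell_1+\E\,\hat V_2(x_2)$ is a polynomial of degree at most $r$, which $\Pi_{\gamma_1}$ leaves unchanged. Therefore
\[
Q_1-\hat Q_1=\operatorname{Re}\,[t^N]\Phi,\qquad
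\Phi=\E\,e^{t\,a^\top x_2-\eps t^2a^\top a/2},
\]
where $[t^N]$ extracts a coefficient. Gaussian integration gives
\begin{align*}
\log\Phi=\sum_i\Big[&ta_iu_i'-\tfrac12\log(1-2\eps ta_i)\\
&+\frac{\eps t^2a_i^2}{2}\Big(\frac{(1+u_i'')^2}{1-2\eps ta_i}-1\Big)\Big],
\end{align*}
and hence
\[
\partial_{u_i'}\Phi=ta_i\Phi,\qquad
\partial_{u_i''}\Phi=\frac{\eps t^2a_i^2(1+u_i'')}{1-2\eps ta_i}\,\Phi .
\]
Set $u=u^\sigma$ and $t=\eps^{-2/3}\tau$. Coefficientwise in $\tau$, we have $\log\Phi=\kappa(a)\tau^3+O(\eps^{1/3})$. It follows that
\begin{align*}
\partial_{u_i'}[t^{3j+1}]\Phi&=\eps^{2j}\big(a_i\kappa(a)^j/j!+O(\eps^{1/3})\big),\\
\partial_{u_i''}[t^{3j+2}]\Phi&=\eps^{2j+1}\big(a_i^2\kappa(a)^j/j!+O(\eps^{1/3})\big),
\end{align*}
uniformly over unit vectors $a$.

Choose $i$ with $|a_i|\ge5^{-1/2}$. The relevant leading coefficient is homogeneous of degree $N$ in $a$, so we can choose the phase of $a$ to make it real. Since $\nabla Q_1(u^\sigma)=0$, we obtain $\|\nabla\hat Q_1(u^\sigma)\|\ge c_1\eps^p$ with $c_1>0$ depending only on $r$. By \eqref{eq:resid}, $\nabla\hat Q_1$ has a Lipschitz constant on $U$ that is independent of $a$ and of the weights. This proves the first bound, and strong convexity of $Q_1$ gives the second.
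\end{IEEEproof}

\subsection{Other covariance schedules}
We next allow arbitrary leading covariances $\Gamma_k'\succeq0$. The choice $\Gamma_k'=0$ includes Taylor truncation. Multiples of the identity correspond to the isotropic weights used in \cite{hassan}.

\begin{theorem}[Unmatched weights give the Taylor order]
\label{th:other}
Let Assumption~\ref{as:main} hold, $r\ge2$, $\mu_k=O(\eps)$, and $\Sigma_k=\eps\Gamma_k'+O(\eps^2)$. Then $\hat u-u^\sigma=O(\sigma^{2\lceil r/2\rceil})$.

Suppose further that $\Gamma_j'\ne\Gamma_j$ and $D_j\ne0$ for some $j$. Then there is a homogeneous polynomial $\psi$ of degree $2h+1$ with the following property. If $\ell_j$ is replaced by $\ell_j+\theta\psi$ and the weights are kept fixed, the error is $o(\sigma^{2\lceil r/2\rceil})$ for at most one $\theta$ near zero.
\end{theorem}
\begin{IEEEproof}
Repeat the induction of Theorem~\ref{th:upper} in $\cT_{r+1}$, using Lemmas~\ref{lem:T} and \ref{lem:trunc}(a). Regularity holds because $r+1\ge3$. At step $1$ we get $(\nabla_ue)\circ\phi^0\in\cT_r$, and \eqref{eq:arg} gives the error $O(\eps^h)$.

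For the second part, choose a real $a$ with $D_j^\top a\ne0$ and $v:=a^\top(\Gamma_j-\Gamma_j')a\ne0$. Put $N=2h+1$ and $\psi=(a^\top z)^N$. For small $\theta$, Assumption~\ref{as:main} persists, and the noise-free solution and gains are unchanged. Let $\delta$ denote the change caused by $\theta$, and let $\equiv$ denote equality modulo $\cT_{N+1}$.

At step $j$, the two recursions change by $\theta\psi$ and $\theta\Pi_{\gamma_j}\psi$, both in $\cT_N$. By Lemma~\ref{lem:T} and \eqref{eq:env}, the expectation and minimization steps act on changes in $\cT_N$, modulo $\cT_{N+1}$, as
\[
g\mapsto\E\,g(F_kz+\sigma G_kw),\qquad g\mapsto g\circ C_k .
\]
These maps preserve polynomials of degree at most $r$. By Lemma~\ref{lem:trunc}(a), the remaining projections therefore act on the changes as the identity modulo $\cT_{N+1}$. With $Z\sim\cN(0,\eps\Gamma_j)$, we obtain
\[
(\delta\bar Q_1-\delta\hat Q_1)(0,u)\equiv\theta\,\E\,(\psi-\Pi_{\gamma_j}\psi)(D_ju+Z).
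\]

Since $r<N\le r+2$, equation \eqref{eq:ridge} gives $\psi-\Pi_{\gamma_j}\psi\equiv H_N(a^\top z;\eps a^\top\Gamma_j'a)$. The generating function gives $\partial_yH_N=NH_{2h}$ and
\[
\E\,H_{2h}(a^\top Z;\,\eps a^\top\Gamma_j'a)=(2h-1)!!\,(\eps v)^h .
\]
An element of $\cT_{N+1}$ has gradient $O(\eps^{h+1})$ at the origin. An element of $\cT_N$ has gradient $O(\eps^h)$ there, and this gradient changes by $O(\eps^{h+1})$ over a distance $O(\eps)$. Applying \eqref{eq:arg} to $\delta\hat Q_1$ and to $\delta\bar Q_1$ thus yields
\[
\delta(\hat u-u^\sigma)=\theta\,N!!\,(\eps v)^h\,Q_{uu}^{-1}D_j^\top a+O(\eps^{h+1}).
\]
The coefficient of $\theta\eps^h$ is nonzero, so two distinct values of $\theta$ cannot both give the error $o(\eps^h)$.
\end{IEEEproof}

\subsection{Accuracy and complexity of the sigma-point method}
We use the local convergence theorem for DDP \cite{murray}. Near a minimizer $u^*$ of a smooth noise-free problem with $\nabla^2J(u^*)\succ0$, one iteration $u\mapsto u^+$ satisfies $\|u^+-u^*\|\le c\|u-u^*\|^2$.

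\begin{theorem}[Eighth order without derivatives]
\label{th:sigma}
Let Assumption~\ref{as:main} hold with additive noise. Start Algorithm~\ref{alg:main} in a sufficiently small neighborhood of the noise-free solution, independent of $\sigma$. For small $\sigma$, after $O(\log\log(1/\sigma))$ iterations and at every later iteration, its first control is within $O(\sigma^4)$ of $u^\sigma$. Replanning in this way has excess cost $O(\sigma^8)$. Each iteration uses $O(T(n+s)^2)$ evaluations of the dynamics and costs.
\end{theorem}
\begin{IEEEproof}
Taylor's formula gives
\[
\Delta_i=\partial_i+\tfrac12\lambda_i^2\partial_i^3+O(\lambda_i^4),\qquad
\Delta_{ii}=\partial_i^2+O(\lambda_i^2).
\]
The remainders are the stated powers of $\lambda_i$ times bounded averages of higher derivatives. Hence these expansions can be composed whatever the ratios of the $\lambda_i$. If $\Sigma=O(\eps)$, we also have
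\[
\E\,\partial_iq=\partial_iq(0)+\tfrac12\sum_j\lambda_j^2\partial_i\partial_j^2q(0)+O(\eps^2).
\]
So \eqref{eq:stencil} has error $O(\eps^2)$ in the mean gradient and $O(\eps)$ in the mean Hessian. For matched weights, the computed quadratic therefore differs from $\Pi_{\gamma_k}g$ by a constant plus an element of $\cH_6(\Gamma_k)$. Constants do not affect controls, and the induction of Theorem~\ref{th:upper} with $r=2$ admits any error in $\cH_6(\Gamma_k)$ at each projection. It remains to show that the weights become matched.

While the gains are bounded, $\Sigma_k=O(\eps)$, and the values \eqref{eq:stencil} are within $O(\eps)$ of the derivatives at $\mu_k$. The new controls and gains are then within $O(\eps)$ of those of one DDP iteration. The DDP gains depend smoothly on the controls and equal $K_k$ at the noise-free solution. Let $d_i$ be the distance of the $i$th control sequence from that solution. Then
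\[
d_{i+1}\le c(d_i^2+\eps),\qquad\|K_k^{(i+1)}-K_k\|\le c(d_i+\eps).
\]
For small $d_0$ and $\eps$, induction shows that the gains stay bounded and $d_i=O(2^{-2^i}+\eps)$. After $O(\log\log(1/\eps))$ iterations, the trajectory, the gains, and the Jacobian estimates are all within $O(\eps)$ of their noise-free optimal values, and they remain so. Then \eqref{eq:lyap} gives \eqref{eq:matched}. These estimates are uniform in the initial state near the nominal one, as replanning requires. The evaluation count follows from the number of nodes in \eqref{eq:stencil}.
\end{IEEEproof}

\section{Example}
\label{sec:example}
We illustrate the case $r=2$ with a scalar problem that can be expanded by hand. Let $T=3$, $x_1=0$, $U=[-\frac14,\frac14]$, and
\[
x_2=x_1+u_1+\sigma w_1,\qquad x_3=x_2+x_2^2,
\]
with cost $\frac12u_1^2+\frac12u_2^2+\frac13x_3^3$. For $u=u_1=O(\eps)$, the optimality condition is
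\[
u+\eps+u^2+12\eps u+15\eps^2=O(\eps^3),
\]
so $u^\sigma=-\eps-4\eps^2+O(\eps^3)$.

With terminal weight $\cN(0,v)$, the projection of $x^3/3$ is $vx$. All later functions in the backward pass are quadratic, and $\hat u=-v/(1+2v)$. Here $\Gamma_3=1$, so $v=\eps$ is matched. Table~\ref{tab:example} lists the leading errors. Too much smoothing loses the order, just as too little does.

\begin{table}[t]
\caption{Leading errors in the scalar example.}
\label{tab:example}
\centering
\begin{tabular}{|l|c|c|}
\hline
Weight & $\hat u-u^\sigma$ & Excess cost\\
\hline
$v=0$ (DDP) & $\sigma^2$ & $\sigma^4/2$\\
$v=c\sigma^2$, $c\ne1$ & $(1-c)\sigma^2$ & $(1-c)^2\sigma^4/2$\\
$v=\sigma^2$ (matched) & $6\sigma^4$ & $18\sigma^8$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
\label{sec:conclusion}
We have found the order of FHDP as a solver for smooth, nondegenerate control problems with small Gaussian noise. With closed-loop covariances, a series of degree $r$ gives the control error $O(\sigma^{2\lceil2r/3\rceil})$, for which the Taylor recursion needs degree about $4r/3$. Theorems~\ref{th:lower} and \ref{th:other} show that the exponent is sharp in the worst case and that the gain depends on this choice of covariances. In the quadratic case with additive noise, the choice turns a deterministic trajectory optimizer into a stochastic controller with excess cost $O(\sigma^8)$.

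The results are asymptotic, and we have not tracked the dependence of the constants on the horizon or the dimension. The cost bounds require replanning and do not apply to a single stored affine policy. Active constraints, non-Gaussian noise, and bounds uniform in the horizon are outside the present analysis.

\end{document}
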